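\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{Tight Quantum Query Bounds for Approximating the John Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The John ellipsoid of a convex body is its inscribed ellipsoid of largest volume. Computing it is a basic task in optimization, sampling and experimental design. For a symmetric polytope given by a matrix $A\in\R^{n\times d}$, [Li, Song, Yu 2024] gave a quantum algorithm that finds a $(1+\epsilon)$-approximation with $\wt O(\epsilon^{-2}\sqrt{nd})$ row queries. We determine the quantum query complexity of this problem. For all $n\ge 2d$ and $\epsilon\in(0,0.5)$, up to factors polylogarithmic in $n/\epsilon$, it equals
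\[
\min\{\sqrt{nd/\epsilon},\ d\sqrt n,\ n\}.
\]
Our algorithm returns an explicit sparse weight vector, while our lower bound applies even to algorithms that only return an inscribed ellipsoid of nearly maximal volume. With $m=\min\{d/\epsilon,d^2\}$, the algorithm runs in time $\wt O(\sqrt n\,m^{1.5}+\poly(m))$. It perturbs the facets at random, follows a path of convex programs, and uses quantum search at every time scale to find the few facets that the ellipsoid is approaching.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A theorem of John~\cite{john} attaches to every convex body $K\subseteq\R^d$ a unique inscribed ellipsoid $E^*$ of maximum volume. When $K$ is symmetric, it satisfies $E^*\subseteq K\subseteq\sqrt d\cdot E^*$. This ellipsoid is a standard tool for rounding convex bodies, and its dual description is the D-optimal design problem of statistics~\cite{todd}.

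We consider the polytope $P:=\{x\in\R^d:-\mathbf 1_n\le Ax\le\mathbf 1_n\}$, where $A\in\R^{n\times d}$ has rows $a_1^\top,\dots,a_n^\top$. Following Cohen, Cousins, Lee and Yang~\cite{ccly}, the goal is to find weights $w\ge0$ of total mass $d$ with $a_i^\top(A^\top\diag(w)A)^{-1}a_i\le1+\epsilon$ for every $i$. A classical algorithm has to read $\Omega(n)$ rows. Li, Song and Yu~\cite{lsy} combined the fixed point iteration of~\cite{ccly} with the quantum leverage score algorithm of Apers and Gribling~\cite{ag}. Their theorem gives $\wt O(\epsilon^{-2}\sqrt{nd})$ row queries and $\wt O(\epsilon^{-2}\sqrt n d^{1.5}+\epsilon^{-3}d^\omega)$ time, where $\omega$ is the matrix multiplication exponent.

The dependence on $\epsilon$ matters, because accuracy $\epsilon$ determines the volume only up to a factor $e^{O(\epsilon d)}$. A constant-factor approximation of the volume calls for $\epsilon\approx1/d$, and there the bound of~\cite{lsy} becomes $\wt O(d^{2.5}\sqrt n)$. We therefore ask:
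\begin{center}
\textit{How many quantum queries does the John ellipsoid require, as a function of $n$, $d$ and $\epsilon$?}
\end{center}
We answer this question up to logarithmic factors.

\subsection{Our Results}

Throughout, we write $m:=\min\{d/\epsilon,d^2\}$.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every $\epsilon\in(0,0.5)$, a quantum algorithm computes weights $w$ with $\wt O(m)$ nonzero entries, and the ellipsoid $E=\{x:x^\top A^\top\diag(w)Ax\le1\}$, with the following guarantees.
\begin{itemize}
\item $\frac1{\sqrt{1+\epsilon}}\cdot E\subseteq P\subseteq\sqrt d\cdot E$ and $\vol(\frac1{\sqrt{1+\epsilon}}E)\ge e^{-\epsilon d/2}\vol(E^*)$.
\item The number of row queries is $\wt O(\sqrt{nm})=\wt O(\min\{\sqrt{nd/\epsilon},d\sqrt n\})$.
\item The running time is $\wt O(\sqrt n\,m^{1.5}+\poly(m))$.
\item The failure probability is $1/\poly(n)$.
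\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]
Let $n\ge2d$ and $\epsilon\in(0,0.5)$. Finding any ellipsoid $E\subseteq P$ with $\vol(E)\ge e^{-\epsilon d}\vol(E^*)$ takes $\Omega(\min\{n,\sqrt{nm}\})$ quantum row queries.
\end{theorem}

Since $n$ queries always suffice, the two bounds match. Table~\ref{tab} compares them with the best bounds that we know from earlier work. Note that our whole algorithm makes fewer queries than the $\wt O(\epsilon^{-1}\sqrt{nd})$ spent in a single iteration of~\cite{lsy}. Reducing the number of those iterations would therefore not give Theorem~\ref{thm:informal}.

In the running time, the coefficient of $\sqrt n$ drops from $\epsilon^{-2}d^{1.5}$ to $\min\{\epsilon^{-1.5}d^{1.5},d^3\}$. Our additive term is an unoptimized polynomial that can exceed $\epsilon^{-3}d^\omega$. Thus the time bound is an improvement only for sufficiently tall matrices, and we claim optimality only for queries.

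\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Method & Row queries & At $\epsilon=1/d$\\
\hline
Quantum fixed point iteration~\cite{lsy} & $\epsilon^{-2}\sqrt{nd}$ & $d^{2.5}\sqrt n$\\
Frank--Wolfe~\cite{kha,ky} with quantum search & $\epsilon^{-1}d\sqrt n$ & $d^2\sqrt n$\\
Cutting planes~\cite{lsw} with quantum search & $d^2\sqrt n$ & $d^2\sqrt n$\\
Theorem~\ref{thm:main} & $\min\{\sqrt{nd/\epsilon},d\sqrt n\}$ & $d\sqrt n$\\
Theorem~\ref{thm:lower} (lower bound) & $\min\{\sqrt{nd/\epsilon},d\sqrt n,n\}$ & $\min\{d\sqrt n,n\}$\\
\hline
\end{tabular}
\caption{Query bounds, without logarithmic factors. The second and third lines come from running one quantum search per iteration of a classical method, as~\cite{ag} do for linear programs.}\label{tab}
\end{table}

The idea of the algorithm is as follows. We move each facet inward by an independent geometric random amount. We then deform an easy objective into the one we want and follow the minimizer, storing only rows that have come close to being tight. In an interval of length $2^{-k}$, on average only $\wt O(4^{-k}m)$ new rows come close. Finding them in all $\wt O(2^k)$ intervals of this length costs $\wt O(2^k\sqrt{n4^{-k}m})=\wt O(\sqrt{nm})$ queries, whatever $k$ is. We apply this scheme to two paths. The first gives the bound $\sqrt{nd/\epsilon}$. The second follows an inscribed ellipsoid in the space of symmetric matrices and gives the bound $d\sqrt n$.

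\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work and the ideas that we borrow. Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:main} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:tensor} treats Kronecker products, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{John Ellipsoid Computation}
The classical first-order methods~\cite{kha,ky} change one weight per step and take $\wt O(d/\epsilon)$ steps. In particular, Kumar and Y{\i}ld{\i}r{\i}m~\cite{ky} already obtain solutions supported on $\wt O(d/\epsilon)$ rows. The fixed point method of~\cite{ccly} uses $O(\epsilon^{-1}\log(n/d))$ leverage score computations, whose cost was reduced in~\cite{syyz,wy}. Li, Yu, Jiang, Gao and Han~\cite{lyj} obtain a doubly logarithmic dependence on $1/\epsilon$ for nondegenerate instances, after a setup phase whose cost depends on the instance. All of these algorithms read the entire matrix.

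\subsection{Quantum Algorithms for Tall Problems}
The closest work is~\cite{lsy}. It builds on quantum spectral approximation~\cite{ag}, which extends quantum graph sparsification~\cite{adw}. Objois and Vladu~\cite{ov} gave a quantum version of Clarkson's algorithm~\cite{clarkson}. For LP-type problems of combinatorial dimension $\delta$, a bound of $\wt O(\delta^2\sqrt n)$ queries is reported in~\cite{senge}; the exact John ellipsoid has $\delta=\Theta(d^2)$. Apers and Gribling~\cite{ag} suggest amortizing quantum queries along a path as a direction for research, and point to the dynamic Gibbs sampler of~\cite{bgj} as an example of amortization. Our lower bound uses the adversary method~\cite{amb} and hides the relevant rows among irrelevant ones, as in~\cite{adw}.

\subsection{Random Perturbation and Path Following}
Exponentially distributed perturbations of right-hand sides are used in the analysis of the simplex method by Kelner and Spielman~\cite{ks} and by Bach, Black, Huiberts and Kafer~\cite{bbhk}. Comparing a program with the one that omits a single constraint is the idea behind the sampling lemma~\cite{clarkson,gw}. The principle that about $j^2$ coordinates change noticeably in $j$ short steps underlies lazy updates in interior point methods~\cite{cls,blss}. Inscribed ellipsoids were used to center a polytope in~\cite{tke}, and they motivate the weighted path of Lee and Sidford~\cite{ls}. We draw on all of these ideas, and prove the versions that we need.

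\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We assume that $A$ has rank $d$, that $n\ge2$, and that $\epsilon\in(0,0.5)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for a standard basis vector. Logarithms are natural unless a base is shown. Fix a sufficiently large absolute constant $C_0$. Let $L$ be the least power of two with $L\ge C_0\log(n/\epsilon)$, and let
\[
R:=4L^2.
\]
The notation $\wt O$ hides factors polynomial in $L$.

\subsection{Basic Tools}
For $\lambda>0$ let $\phi(\lambda):=\lambda-1-\log\lambda$. For a positive definite matrix $T$ let $\Phi(T):=\tr\phi(T)$.

\begin{fact}[Growth of $\phi$]\label{fact:phi}
The function $\phi$ is convex, and $\phi(\lambda)\ge\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}$. Consequently:
\begin{itemize}
\item $\phi(\lambda)\ge1/8$ for $\lambda\le1/2$, and $\phi(\lambda)\ge\lambda/8$ for $\lambda\ge2$.
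\item If $\Phi(T)\le1/4$, then $\|T-I\|_F\le2\sqrt{\Phi(T)}$.
\end{itemize}
\end{fact}

We use the ellipsoid method~\cite{gls} in its standard form. Suppose that a convex set in $\R^q$ has a separation oracle, lies in a known ball of radius $r_1$, and contains a ball of radius $r_0$. Then a point of the set can be found in $\poly(q,\log(r_1/r_0))$ steps. Moreover, a convex function can be minimized over the set, to within $\zeta$ times its range, in $\poly(q,\log(r_1/(r_0\zeta)))$ steps.

\begin{lemma}[Weight recovery]\label{lem:recover}
We are given rows $(a_i)_{i\in S}$, a symmetric matrix $N$, and numbers $b>0$ and $\zeta\in(0,1)$. Suppose that some $y\in\R^S_{\ge0}$ has $\sum_iy_ia_ia_i^\top\succeq N$ and $\|y\|_1\le b$. Then in time $\poly(d,|S|,\log(1/\zeta))$ we can find $\wt y\in\R^S_{\ge0}$ with $\sum_i\wt y_ia_ia_i^\top\succeq N$ and $\|\wt y\|_1\le(1+\zeta)b$.
\end{lemma}
\begin{proof}
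The valid outputs form a convex subset of $[0,2b]^S$ that contains the cube $y+[0,\zeta b/|S|]^S$. Separation reduces to a test of positive semidefiniteness, so the ellipsoid method applies.
\end{proof}

\subsection{Tools from Quantum Computing}
As in~\cite{ag,lsy}, a query returns a row of $A$ and may be made in superposition. Running time counts gates, operations on a quantum-read/classical-write memory, and arithmetic operations (including square roots) at unit cost. The query bounds do not depend on these conventions for time.

\begin{lemma}[Spectral approximation, Theorem~3.1 of~\cite{ag} with accuracy $1/2$]\label{lem:spectral}
With $\wt O(\sqrt{nd})$ queries and $\wt O(\sqrt nd^{1.5}+d^\omega)$ time, a quantum algorithm finds, with probability $1-1/\poly(n)$, a matrix $M$ such that $A^\top A\preceq M\preceq3A^\top A$.
\end{lemma}

\begin{lemma}[Random strings, Claim~1 of~\cite{adw}]\label{lem:random}
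A quantum algorithm that runs in time $q$ and queries a uniformly random string can be run without that string in time $q\cdot\polylog$, with the same output distribution. The string is replaced by an $O(q)$-wise independent one, and the overhead is polylogarithmic in $q$ and the length of the string.
\end{lemma}

The next lemma is a form of Grover search in which the test may behave arbitrarily on borderline items.

\begin{lemma}[Search with a gap]\label{lem:search}
Let $Y\subseteq Z\subseteq[n]$. Suppose that a quantum test accepts each $i\in Y$ with probability at least $2/3$, and each $i\notin Z$ with probability at most $1/3$. There are procedures that, except with probability $2^{-3L}$, behave as follows.
\begin{itemize}
\item \textsc{Detect} uses $\wt O(\sqrt n)$ tests. It answers yes if $Y\neq\emptyset$, and no if $Z=\emptyset$.
\item \textsc{List} uses $\wt O(\sqrt{n(1+|Z|)})$ tests. It returns a set $X$ with $Y\subseteq X\subseteq Z$.
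\end{itemize}
Up to logarithmic factors, the running time is that of the tests.
\end{lemma}
\begin{proof}
Reduce the error of the test to $1/(100n)$ by majority vote. For $I\subseteq[n]$, let $p$ be the probability that a uniformly random $i\in I$ is accepted. Then $\sqrt p\ge0.7|I|^{-1/2}$ if $I$ meets $Y$, and $\sqrt p\le0.1|I|^{-1/2}$ if $I$ misses $Z$. Amplitude estimation~\cite{bhmt} approximates $\sqrt p$ to additive error $\zeta$, with probability at least $8/\pi^2$, using $O(1/\zeta)$ tests. After $O(L)$ repetitions, it separates the two cases with $\wt O(\sqrt{|I|})$ tests and error at most $2^{-3L}/(4n)$. Taking $I=[n]$ gives \textsc{Detect}.

For \textsc{List}, pad $n$ to a power of two. Start from $[n]$, bisect every interval on which the answer is yes, and return the singletons on which it is yes. At most $\min\{n2^{-j},1+2|Z|\}$ intervals of size $2^j$ are examined. This number is at most $2^{-j/2}\sqrt{n(1+2|Z|)}$, and each such interval costs $\wt O(2^{j/2})$ tests. Summing over $j$ proves the bound.
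\end{proof}

\begin{lemma}[Norm estimation]\label{lem:norm}
A matrix $G\in\R^{q\times q}$ can be preprocessed in time $\poly(q)$ so that, given $v\in\R^q$, we can estimate $\|Gv\|^2$ within a factor $1\pm\zeta$, with probability at least $3/4$, in time $(q/\zeta)\polylog(q/\zeta)$.
\end{lemma}
\begin{proof}
Store $G^\top s$ for all $s$ in a $4$-wise independent family of $\poly(q)$ sign vectors. For a random $s$, the variable $\langle G^\top s,v\rangle^2$ takes $O(q)$ time to evaluate. It has mean $\|Gv\|^2$ and variance at most $2\|Gv\|^4$. Montanaro's algorithm~\cite{mon} estimates the mean of a nonnegative variable with bounded relative variance within a factor $1\pm\zeta$, with probability at least $3/4$, from $\zeta^{-1}\polylog(1/\zeta)$ evaluations.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

Since $P$ is convex and symmetric, an ellipsoid in $P$ stays in $P$ when its center is moved to the origin. For $Q\succ0$, the ellipsoid $\{x:x^\top Q^{-1}x\le1\}$ has volume proportional to $\sqrt{\det Q}$. It lies in $P$ exactly when $a_i^\top Qa_i\le1$ for all $i$, and in that case we call $Q$ \emph{inscribed}. The John ellipsoid $E^*$ corresponds to the inscribed matrix of largest determinant.

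\begin{definition}[$(1+\epsilon)$-approximate solution, \cite{ccly}]\label{def:approx}
A vector $w\in\R^n_{\ge0}$ is a $(1+\epsilon)$-approximate solution if $\|w\|_1=d$ and $a_i^\top(A^\top\diag(w)A)^{-1}a_i\le1+\epsilon$ for all $i\in[n]$.
\end{definition}

This notion is invariant under invertible linear changes of coordinates in $\R^d$.

\begin{lemma}[Approximate John ellipsoid, Lemma~2.3 of~\cite{ccly}]\label{lem:round}
For any $\epsilon>0$, let $w$ be a $(1+\epsilon)$-approximate solution and let $E:=\{x:x^\top A^\top\diag(w)Ax\le1\}$. Then
\begin{itemize}
\item $\frac1{\sqrt{1+\epsilon}}\cdot E\subseteq P\subseteq\sqrt d\cdot E$.
\item $\vol(\frac1{\sqrt{1+\epsilon}}E)\ge(1+\epsilon)^{-d/2}\vol(E^*)\ge e^{-\epsilon d/2}\vol(E^*)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=A^\top\diag(w)A$. The matrix $N^{-1}/(1+\epsilon)$ is inscribed, and $x^\top Nx\le\|w\|_1=d$ on $P$. Every inscribed $Q$ has $\tr(NQ)\le d$, so $\det(NQ)\le1$ by the AM--GM inequality. Hence $\vol(E)\ge\vol(E^*)$.
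\end{proof}

Our algorithm maintains the following relaxed object.

\begin{definition}[$\alpha$-certificate]\label{def:cert}
A triple $(M,w,\nu)$ with $M\succ0$, $w\in\R^n_{\ge0}$ and $\nu\ge0$ is an $\alpha$-certificate if
\begin{itemize}
\item $M^{-1}$ is inscribed.
\item $M\preceq A^\top\diag(w)A+\nu A^\top A$.
\item $\|w\|_1+\nu n\le(1+\alpha)d$ and $\nu n\le\alpha$.
\end{itemize}
\end{definition}

\begin{lemma}[Properties of certificates]\label{lem:cert}
The following statements hold.
\begin{enumerate}
\item If $A^\top A\preceq M\preceq3A^\top A$, then $(M,0,3)$ is a $3n$-certificate.
\item If $(M,w,\nu)$ is an $\alpha$-certificate and $Q$ is inscribed, then $\tr(MQ)\le(1+\alpha)d$.
\item If $(M,w,\nu)$ is an $\alpha$-certificate with $\alpha\le\epsilon/3$, then $dw/\|w\|_1$ is a $(1+\epsilon)$-approximate solution.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $M^{-1}$ is inscribed if and only if $a_ia_i^\top\preceq M$ for all $i$. This gives Part~1. Part~2 follows from $\tr(MQ)\le\sum_i(w_i+\nu)a_i^\top Qa_i$. For Part~3, we have $\nu A^\top A\preceq\nu nM\preceq\alpha M$, and so $A^\top\diag(w)A\succeq(1-\alpha)M$. After normalization, the quantities in Definition~\ref{def:approx} are at most $(1+\alpha)/(1-\alpha)\le1+\epsilon$.
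\end{proof}

\section{Main Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} gives the overall procedure. Sections~\ref{sub:track} and~\ref{sub:cross} develop its subroutine \textsc{Track} for an abstract path of convex programs. Sections~\ref{sub:first} and~\ref{sub:second} construct the two paths. Section~\ref{sub:impl} bounds the cost of the classical computations, and Section~\ref{sub:final} proves the main theorem.

\begin{algorithm}[ht]
\caption{Quantum approximation of the John ellipsoid}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{John}{$A,\epsilon$}
\State Compute $M$ by Lemma~\ref{lem:spectral}, and set $w\gets0$, $\nu\gets3$, $\alpha\gets3n$
\State $\alpha_*\gets\epsilon/3$ if $\epsilon\ge1/d$, and $\alpha_*\gets1$ otherwise
\While{$\alpha>\alpha_*$}
\State Run \textsc{Track} on the first path and update $(M,w,\nu)$ \Comment{Lemma~\ref{lem:phase}}
\State $\alpha\gets3\alpha/4$
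\EndWhile
\If{$\epsilon<1/d$}
\State Run \textsc{Track} on the second path and replace $w$ \Comment{Lemma~\ref{lem:high}}
\EndIf
\State \Return $dw/\|w\|_1$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Quantum Path Tracking}\label{sub:track}

A \emph{path} consists of the following data.
\begin{itemize}
\item An open convex set $\mathcal X$ and an integer $1\le J\le L$.
\item Strictly convex functions $f_t:\mathcal X\to\R$, for $t\in[0,J]$, with compact sublevel sets. These are known to the algorithm.
\item For each row $i$, a \emph{margin} $\mu_i$ determined by $a_i$. It is either a continuous real function on $\mathcal X$ or identically $+\infty$. The set $\{x:\mu_i(x)\ge b\}$ is convex for every $b\ge0$.
\end{itemize}
We require that the unconstrained minimizer of $f_0$ has all margins at least $2R$.

Fix thresholds $\xi\in\{0,\dots,R\}^n$. The \emph{slack} of row $i$ at $x$ is $\mu_i(x)-\xi_i$, and the row is \emph{tight} if its slack is zero. A point is \emph{feasible} if all slacks are nonnegative. For $S\subseteq[n]$ define
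\[
x_t^S:=\arg\min\{f_t(x):\mu_i(x)\ge\xi_i\text{ for all }i\in S\},\qquad x_t:=x_t^{[n]}.
\]
These minimizers exist and are unique, and $x_0$ is the unconstrained minimizer of $f_0$. Deleting rows that are not tight at a minimizer leaves it a local minimizer. By convexity, such a deletion does not change the minimizer.

\begin{fact}[Leaving out one row]\label{fact:loo}
The number $v_{i,t}:=\mu_i(x_t^{[n]\setminus\{i\}})$ does not depend on $\xi_i$, and $\mu_i(x_t)=\max\{v_{i,t},\xi_i\}$.
\end{fact}
\begin{proof}
If $v_{i,t}\ge\xi_i$, then $x_t^{[n]\setminus\{i\}}$ is feasible and equals $x_t$. Otherwise, deleting row $i$ changes the minimizer, so the row is tight at $x_t$.
\end{proof}

We call row $i$ \emph{firm at time $t$} if $\xi_i\ge1$ and $v_{i,t}\le\xi_i-1$. A firm row is tight at $x_t$, and it is still tight at the new minimizer if its threshold is lowered by one. Let $\mathcal I_k$ be the partition of $[0,J]$ into $J2^k$ intervals of length $2^{-k}$, and let
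\[
\gap(s,t):=f_t(x_s)-f_t(x_t)\ge0.
\]

\begin{definition}[Regular path]\label{def:regular}
Let $1\le\Gamma<2^L$. A path is $\Gamma$-regular if there is $\kappa>0$ such that the following hold for all thresholds $\xi$, all $t$, and all feasible $x'$.
\begin{itemize}
\item \textbf{Stability.} If some row has $\mu_i(x_t)\le R+1$ and $\mu_i(x')\ge\mu_i(x_t)+1$, then $f_t(x')-f_t(x_t)\ge\kappa$.
\item \textbf{Additivity.} At most $(f_t(x')-f_t(x_t))/\kappa$ rows are firm at time $t$ and have slack at least $1$ at $x'$.
\item \textbf{Telescoping.} For every integer $k\ge0$, we have $\sum_{[s,t]\in\mathcal I_k}\gap(s,t)\le2^{-k}\kappa\Gamma$.
\end{itemize}
\end{definition}

Algorithm~\ref{alg:track} draws the thresholds independently, with
\begin{align}\label{eq:geom}
\Pr[\xi_i\ge b]=(1-1/L)^b\qquad(b=0,\dots,R).
\end{align}
Each $\xi_i$ is a function of $R\log_2L$ bits of a random string, and is evaluated only on demand. The algorithm stores a set $S$ of rows, so computing $x_t^S$ takes no queries. We write $\textsc{Detect}(x,r)$ and $\textsc{List}(x,r)$ for the procedures of Lemma~\ref{lem:search} with
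\[
Y=\{i\notin S:\mu_i(x)-\xi_i\le r\},\qquad Z=\{i\notin S:\mu_i(x)-\xi_i\le r+1\}.
\]
The underlying \emph{slack test} uses $O(1)$ row queries.

\begin{algorithm}[ht]
\caption{Tracking a regular path}\label{alg:track}
\begin{algorithmic}[1]
\Procedure{Track}{$(f_t),(\mu_i)$}
\State Draw fresh thresholds $\xi$ by Eq.~\eqref{eq:geom}, and set $S\gets\emptyset$
\For{$j=0,\dots,J-1$}
\State $\textsc{Advance}(j,\,j+1,\,6L-3j)$
\EndFor
\State \Return $S$
\EndProcedure
\Procedure{Advance}{$s,t,r$}
\If{$\textsc{Detect}(x_t^S,0)$ answers yes} \Comment{The call splits}
\State $\textsc{Advance}(s,\,(s+t)/2,\,r)$
\State $\textsc{Advance}((s+t)/2,\,t,\,r-3)$
\EndIf
\State $S\gets S\cup\textsc{List}(x_t^S,r-3)$ \Comment{$x_t^S$ refers to the current $S$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

A call on an interval of $\mathcal I_k$ has \emph{depth} $k$. Its parameter $r$ is determined by the interval alone, so we write $r=r(s,t)$ whether or not the call is made. For $k\le L$ we have
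\[
3=6L-3(L-1)-3L\le r(s,t)\le6L.
\]
We say that $S$ \emph{covers} $(t,r)$ if it contains every row with slack at most $r$ at $x_t$.

\begin{lemma}[Correctness of tracking]\label{lem:correct}
Suppose that the path is regular and that no search fails. Then every call $\textsc{Advance}(s,t,r)$ has depth at most $L$ and satisfies the following.
\begin{itemize}
\item At its start, $S$ covers $(s,r)$. At its end, $S$ covers $(t,r-3)$.
\item It splits only if $\gap(s,t)\ge\kappa$.
\item When it runs \textsc{List}, we have $x_t^S=x_t$.
\end{itemize}
In particular, the returned set contains every row that is tight at $x_J$.
\end{lemma}
\begin{proof}
Consider a call of depth at most $L$ that starts with $S$ covering $(s,r)$. Every row outside $S$ has slack greater than $3$ at $x_s$. Suppose that $\gap(s,t)<\kappa$. By stability with $x'=x_s$, every row outside $S$ has slack greater than $1$ at $x_t$. Hence $x_t^S=x_t$, and \textsc{Detect} answers no. At depth $L$ this case always occurs, because telescoping gives $\gap(s,t)\le2^{-L}\kappa\Gamma<\kappa$.

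We now use downward induction on the depth. If the call does not split, then $x_t^S$ is feasible and equals $x_t$. If it splits, the first child establishes the starting condition of the second. The second child ends with $S$ containing all rows tight at $x_t$, so again $x_t^S=x_t$. In both cases, \textsc{List} makes $S$ cover $(t,r-3)$.

Finally, all slacks at $x_0$ are at least $R>6L$, so the empty set covers $(0,6L)$. Each call of depth zero then establishes the starting condition of the next.
\end{proof}

\subsection{Crossing Lemma}\label{sub:cross}

We say that row $i$ \emph{crosses} $[s,t]$ if its slack is greater than $r(s,t)$ at $x_s$ and at most $r(s,t)-2$ at $x_t$. By Lemma~\ref{lem:correct}, the set $Z$ in the \textsc{List} step on $[s,t]$ consists of crossing rows. A crossing row need not be tight at either endpoint, so it may have no effect on the objective. The random thresholds let us compare such rows with firm rows, which do have an effect.

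\begin{lemma}[Crossing]\label{lem:cross}
For a $\Gamma$-regular path and $0\le k\le L$, let $W_k$ be the number of pairs $(i,[s,t])$ such that $[s,t]\in\mathcal I_k$ and row $i$ crosses $[s,t]$. Then $\E[W_k]=O(2^{-k}\Gamma)$.
\end{lemma}
\begin{proof}
Call row $i$ \emph{charged} to $[s,t]$ if it is firm at time $t$ and has slack at least $1$ at $x_s$. By additivity and telescoping, for every $\xi$ there are at most $2^{-k}\Gamma$ charged pairs with $[s,t]\in\mathcal I_k$.

Fix $i$ and $[s,t]$, put $r=r(s,t)$, and condition on all thresholds other than $\xi_i$. This fixes $v_{i,s}$ and $v_{i,t}$. If row $i$ crosses when $\xi_i=b$, then Fact~\ref{fact:loo} gives
\[
v_{i,s}>b+r,\qquad v_{i,t}\le b+r-2.
\]
Suppose also that $b<R-6L$, and let $b':=b+r-1$. Then $1\le b'<R$, $v_{i,s}>b'+1$ and $v_{i,t}\le b'-1$. So row $i$ is charged when $\xi_i=b'$.

The map $b\mapsto b'$ is injective. By Eq.~\eqref{eq:geom},
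\[
\frac{\Pr[\xi_i=b']}{\Pr[\xi_i=b]}\ge(1-1/L)^{6L}\ge4^{-6},\qquad\Pr[\xi_i\ge R-6L]\le e^{-3L}.
\]
It follows that $\Pr[i\text{ crosses }[s,t]]\le4^6\Pr[i\text{ is charged to }[s,t]]+e^{-3L}$. Therefore
\begin{align*}
2^k\E[W_k]\le4^6\Gamma+nJ4^ke^{-3L}\le4^6\Gamma+L8^Le^{-3L}\le4^6\Gamma+1,
\end{align*}
where the first step sums over all pairs, the second step uses $n\le2^L$ and $J,k\le L$, and the last step uses $8e^{-3}<1/2$.
\end{proof}

\begin{lemma}[Cost of tracking]\label{lem:track}
For a $\Gamma$-regular path, with probability $1-O(2^{-L})$, we can find thresholds $\xi$ and a set $S$ such that
\begin{itemize}
\item $S$ contains every row that is tight at $x_J$, and $|S|=\wt O(\Gamma)$.
\item The number of slack tests and row queries is $\wt O(\sqrt{n\Gamma})$.
\item The number of points $x_t^S$ computed is $\wt O(\sqrt\Gamma)$, each for a set of $\wt O(\Gamma)$ rows.
\end{itemize}
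\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cross} and Markov's inequality, $\sum_{k\le L}2^kW_k=O(L\Gamma)$ with probability at least $1/2$. Assume this event, and assume that no search fails. Then $|S|\le\sum_kW_k=O(L\Gamma)$.

Let $N_k$ be the number of calls of depth $k$. We have $N_0=J$ and $N_k\le J2^k$. For $k\ge1$, Lemma~\ref{lem:correct} and telescoping show that at most $2^{-(k-1)}\Gamma$ calls of depth $k-1$ split. Hence
\[
N_k\le\min\{J2^k,\,4\cdot2^{-k}\Gamma\}\le2\sqrt{J\Gamma}.
\]
Up to logarithmic factors, the number of tests made at depth $k$ is at most
\begin{align*}
\sqrt n\,(N_k+\sqrt{N_kW_k})\le\sqrt n\,(N_k+\sqrt{J2^kW_k})=\wt O(\sqrt{n\Gamma}),
\end{align*}
where the first expression comes from Lemma~\ref{lem:search} and the Cauchy--Schwarz inequality, the first step uses $N_k\le J2^k$, and the last step uses the bounds on $N_k$ and $2^kW_k$. There are $L+1$ depths. Reading the rows of $S$ takes $|S|\le\sqrt{n|S|}$ more queries.

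We abort a run that exceeds any of these bounds and restart with fresh thresholds, making at most $L$ attempts. There are $O(L^22^L)$ searches in total, each failing with probability at most $2^{-3L}$. So the total failure probability is $O(2^{-L})$.
\end{proof}

From now on, \textsc{Track} includes these restarts.

\subsection{The First Path: Moderate Accuracy}\label{sub:first}

Let $(M,w,\nu)$ be an $\alpha$-certificate with $\alpha\ge\epsilon/3$. Set
\[
\rho:=\frac{\min\{\alpha,1\}}{20},\qquad\eta:=\frac\rho{2R},\qquad C:=\frac M{1-\rho}.
\]
The \emph{first path} has $J=1$. Its domain is the set of positive definite $d\times d$ matrices, and
\[
f_t(Q):=(1-t/2)\tr(CQ)-\log\det Q,\qquad\mu_i(Q):=(1-a_i^\top Qa_i)/\eta.
\]
The minimizer of $f_0$ is $C^{-1}$, whose margins are at least $\rho/\eta=2R$, as required. Every feasible matrix is inscribed.

We write $Q_t$ for $x_t$. Since $C^{-1}$ is strictly feasible, there are Lagrange multipliers $y\ge0$, supported on the rows tight at $Q_t$, such that
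\begin{align}\label{eq:kkt1}
Q_t^{-1}=(1-t/2)C+\sum_iy_ia_ia_i^\top.
\end{align}
Multiplying by $Q_t$ and taking the trace gives
\begin{align}\label{eq:trace1}
d=(1-t/2)\tr(CQ_t)+\sum_iy_i(1-\eta\xi_i),\qquad\text{where }0\le\eta\xi_i\le\rho/2.
\end{align}

\begin{lemma}[Regularity of the first path]\label{lem:first}
The first path is $\Gamma$-regular with $\kappa=\eta^2/2$ and $\Gamma=20\rho d/\kappa=160R^2d/\rho$.
\end{lemma}
\begin{proof}
Since $\rho\ge\epsilon/60$ and $C_0$ is large, we have $\Gamma<2^L$. For any $Q'\succ0$, let $T:=Q_t^{-1/2}Q'Q_t^{-1/2}$. Substituting Eq.~\eqref{eq:kkt1} into the definition of $f_t$ gives the identity
\begin{align}\label{eq:growth1}
f_t(Q')-f_t(Q_t)=\Phi(T)+\eta\sum_iy_i(\mu_i(Q')-\xi_i).
\end{align}

\textbf{Stability.} Let $Q'$ be feasible with $\mu_i(Q')\ge\mu_i(Q_t)+1$. Then
\[
a_i^\top Q'a_i\le a_i^\top Q_ta_i-\eta\le(1-\eta)a_i^\top Q_ta_i.
\]
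So $T$ has an eigenvalue at most $1-\eta$. By Fact~\ref{fact:phi}, the right side of Eq.~\eqref{eq:growth1} is at least $\eta^2/2=\kappa$.

\textbf{Additivity.} Let row $i$ be firm at time $t$, and let $Q^-$ minimize $f_t$ for the thresholds $\xi-\mathbf e_i$. Then $\mu_i(Q^-)=\xi_i-1$. The matrix $Q_t$ is feasible for these thresholds and has $\mu_i(Q_t)=\xi_i$. Stability for $\xi-\mathbf e_i$ therefore gives $f_t(Q_t)-f_t(Q^-)\ge\kappa$. On the other hand, Eq.~\eqref{eq:growth1} with $Q'=Q^-$ gives $f_t(Q^-)-f_t(Q_t)\ge-\eta y_i$. Hence $\eta y_i\ge\kappa$.

For a feasible $Q'$, all terms in Eq.~\eqref{eq:growth1} are nonnegative, and each firm row with slack at least $1$ contributes at least $\kappa$.

\textbf{Telescoping.} For $s<t$, adding $f_s(Q_t)-f_s(Q_s)\ge0$ to $\gap(s,t)$ yields
\begin{align}\label{eq:tele1}
0\le\gap(s,t)\le\frac{t-s}2\big(\tr(CQ_t)-\tr(CQ_s)\big).
\end{align}
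Consequently,
\begin{align*}
2^k\sum_{[s,t]\in\mathcal I_k}\gap(s,t)\le\frac{\tr(CQ_1)-d}2\le\frac d2\min\Big\{1,\frac{\alpha+\rho}{1-\rho}\Big\}\le20\rho d,
\end{align*}
where the first step sums Eq.~\eqref{eq:tele1}, the second step uses Eq.~\eqref{eq:trace1} and Part~2 of Lemma~\ref{lem:cert}, and the last step uses the definition of $\rho$.
\end{proof}

\subsection{The Second Path: High Accuracy}\label{sub:second}

The first path measures all slacks in the same unit $\eta$, which has to shrink with $\epsilon$. The second path lets the convex program choose a unit for each row.

Start from a $1$-certificate, and change coordinates so that $M=I$. By Definition~\ref{def:cert} and Lemma~\ref{lem:cert},
\begin{align}\label{eq:precond}
\|a_i\|\le1\ \text{ for all }i,\qquad\tr Q\le2d\ \text{ for all inscribed }Q.
\end{align}
Identify the symmetric $d\times d$ matrices, with the trace inner product, with $\R^D$, where $D=d(d+1)/2$. Put $\ell_i:=a_ia_i^\top\in\R^D$, so that $\|\ell_i\|\le1$.

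The domain of the \emph{second path} consists of pairs $x=(Q,B)$ of positive definite matrices, of sizes $d\times d$ and $D\times D$. We set $J:=\lceil\log_2(640d^2/\epsilon)\rceil$ and
\begin{align*}
\psi(Q,B)&:=8\|Q\|_F^2+8\|B\|_F^2-\log\det B,\\
f_t(Q,B)&:=-2^t\log\det Q+\psi(Q,B),\\
\mu_i(Q,B)&:=R\Big(\frac{1-\langle\ell_i,Q\rangle}{\|B\ell_i\|}-1\Big).
\end{align*}
Zero rows have margin $+\infty$ and are ignored below. With $\tau_i:=1+\xi_i/R\in[1,2]$, the constraint of row $i$ is the convex inequality
\begin{align}\label{eq:soc}
\langle\ell_i,Q\rangle+\tau_i\|B\ell_i\|\le1.
\end{align}
In particular, $Q$ is inscribed whenever $(Q,B)$ is feasible. The minimizer of $f_0$ is $(I/4,I/4)$, and its margins are at least $R(3-1)=2R$, as required.

Fix $t$ and $\xi$, and write $x_t=(Q,B)$. Define
\[
u_i:=\frac{B\ell_i}{\|B\ell_i\|},\qquad p_i:=1+\frac{\mu_i(x_t)}R.
\]
Every point $x'=(Q',B')$ of the domain has unique \emph{local coordinates} $\delta\in\R^D$ and $T\succ0$, given by $Q'=Q+B\delta$ and $(B')^2=BT^2B$. Since $\|B'\ell_i\|=\|B\ell_i\|\,\|Tu_i\|$, we have
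\begin{align}\label{eq:local}
1+\frac{\mu_i(x')}R=\frac{p_i-\langle u_i,\delta\rangle}{\|Tu_i\|},\qquad
\sigma_i:=p_i-\langle u_i,\delta\rangle-\tau_i\|Tu_i\|=\frac{\|Tu_i\|}R(\mu_i(x')-\xi_i).
\end{align}

\begin{lemma}[Optimality conditions]\label{lem:kkt2}
There is $c\in[0,1]^n$, supported on the rows tight at $x_t$, such that
\begin{align}
I&=16B^2+\sum_ic_iu_iu_i^\top,\label{eq:iso}\\
2^tQ^{-1}&=16Q+\sum_iy_ia_ia_i^\top,\quad\text{where }y_i:=\frac{c_i}{\tau_i\|B\ell_i\|}\text{ and }\|y\|_1\le2^td+D.\label{eq:kkt2}
\end{align}
Moreover, every $x'$ in the domain, feasible or not, satisfies
\begin{align}\label{eq:growth2}
f_t(x')-f_t(x_t)\ge\Phi(T)+8\|B\delta\|^2+\sum_i\frac{c_i}{\tau_i}\sigma_i.
\end{align}
\end{lemma}
\begin{proof}
In local coordinates, up to an additive constant, the objective is
\[
-2^t\log\det(Q+B\delta)+8\|Q+B\delta\|_F^2+8\|TB\|_F^2-\log\det T.
\]
This function is convex and each $\sigma_i$ is concave. All of them are differentiable. The point $(0,I)$ is optimal under the constraints $\sigma_i\ge0$, and $x_0$ is strictly feasible. So there is $c\ge0$, supported on tight rows, such that $\mathcal L:=f_t-\sum_i(c_i/\tau_i)\sigma_i$ has zero gradient at $(0,I)$.

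The derivative in $T$ gives Eq.~\eqref{eq:iso}, which implies $c_i\le1$ and $\sum_ic_i\le D$. The derivative in $\delta$ gives the identity in Eq.~\eqref{eq:kkt2}. Tight rows satisfy Eq.~\eqref{eq:soc} with equality, so
\[
\|y\|_1=\sum_iy_i\langle\ell_i,Q\rangle+\sum_ic_i\le2^td-16\|Q\|_F^2+D.
\]

Since the gradient vanishes, $\mathcal L(\delta,T)-\mathcal L(0,I)$ is the sum of the amounts by which the convex summands of $\mathcal L$ exceed their linearizations at $(0,I)$. The summands $-\log\det T$ and $8\|Q+B\delta\|_F^2$ contribute $\Phi(T)$ and $8\|B\delta\|^2$, and the other contributions are nonnegative. As $\mathcal L(0,I)=f_t(x_t)$, this proves Eq.~\eqref{eq:growth2}.
\end{proof}

\begin{lemma}[Regularity of the second path]\label{lem:second}
The second path is $\Gamma$-regular with $\kappa=1/(1152R^2)$ and $\Gamma=40d^2J/\kappa=\wt O(d^2)$.
\end{lemma}
\begin{proof}
The bounds $J\le L$ and $\Gamma<2^L$ hold because $C_0$ is large. Let $x'$ be feasible, and put $\Delta:=f_t(x')-f_t(x_t)$.

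\textbf{Stability.} We prove the stronger conclusion $\Delta\ge1/(144R^2)$. We may assume $\Delta\le1/4$. All $\sigma_i$ are nonnegative, so Eq.~\eqref{eq:growth2} and Fact~\ref{fact:phi} give
\begin{align}\label{eq:small}
\|T-I\|_F\le2\sqrt\Delta,\qquad16\|B\delta\|^2\le2\Delta,\qquad\sum_ic_i\sigma_i\le2\Delta\le\sqrt\Delta.
\end{align}
A tight row has $p_i=\tau_i$, and hence $|\langle u_i,\delta\rangle|\le\sigma_i+2\|(T-I)u_i\|$. Therefore
\begin{align*}
\|\delta\|^2&=16\|B\delta\|^2+\sum_ic_i\langle u_i,\delta\rangle^2\\
&\le2\Delta+\|\delta\|\sum_ic_i\sigma_i+2\sum_ic_i|\langle u_i,\delta\rangle|\,\|(T-I)u_i\|\\
&\le2\Delta+\|\delta\|\sum_ic_i\sigma_i+2\|\delta\|\,\|T-I\|_F\\
&\le2\Delta+5\sqrt\Delta\,\|\delta\|,
\end{align*}
where the first step is Eq.~\eqref{eq:iso}, the second step uses Eq.~\eqref{eq:small} and the bound for tight rows, the third step uses the Cauchy--Schwarz inequality and $\sum_ic_iu_iu_i^\top\preceq I$, and the last step uses Eq.~\eqref{eq:small}. It follows that $\|\delta\|\le6\sqrt\Delta$.

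Now let $i$ be a row with $\mu_i(x_t)\le R+1$ and $\mu_i(x')\ge\mu_i(x_t)+1$. Then $1\le p_i+1/R\le3$. By Eq.~\eqref{eq:local} and Eq.~\eqref{eq:small},
\[
p_i+6\sqrt\Delta\ge p_i-\langle u_i,\delta\rangle\ge(p_i+1/R)\|Tu_i\|\ge p_i+1/R-6\sqrt\Delta.
\]
Thus $\Delta\ge1/(144R^2)$.

\textbf{Additivity.} Let row $i$ be firm at time $t$. Let $x^-$ minimize $f_t$ for the thresholds $\xi-\mathbf e_i$, and let $(\delta^-,T^-)$ be its local coordinates around $x_t$. The bound just proved, applied to $\xi-\mathbf e_i$, gives $f_t(x_t)-f_t(x^-)\ge1/(144R^2)$. With respect to $\xi$, row $i$ has slack $-1$ at $x^-$, and all other slacks are nonnegative. So Eq.~\eqref{eq:local} and Eq.~\eqref{eq:growth2} at $x^-$ imply
\[
\Phi(T^-)+\frac1{144R^2}\le\frac{c_i\|T^-\|}R.
\]
If $\|T^-\|\ge2$, then $\Phi(T^-)\ge\|T^-\|/8$, which is impossible because $c_i\le1$ and $R\ge8$. Hence $\|T^-\|<2$, and $c_i\ge1/(288R)$.

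We return to the feasible point $x'$. Since $\phi(T)\succeq0$ and $\sum_ic_iu_iu_i^\top\preceq I$, Eq.~\eqref{eq:growth2} gives
\[
\Delta\ge\sum_ic_i\big(u_i^\top\phi(T)u_i+\sigma_i/\tau_i\big),
\]
and all terms are nonnegative. Consider a firm row with slack at least $1$ at $x'$. If $\|Tu_i\|\ge1/2$, then $\sigma_i/\tau_i\ge1/(4R)$. Otherwise $u_i^\top Tu_i<1/2$, and Jensen's inequality gives $u_i^\top\phi(T)u_i\ge\phi(u_i^\top Tu_i)\ge1/8$. In either case, the row contributes at least $c_i/(4R)\ge\kappa$.

\textbf{Telescoping.} Let $0<t-s\le1$. We have $f_t=2^{t-s}f_s-(2^{t-s}-1)\psi$ and $f_s(x_s)\le f_s(x_t)$. Hence
\[
0\le\gap(s,t)\le(2^{t-s}-1)(\psi(x_t)-\psi(x_s))\le(t-s)(\psi(x_t)-\psi(x_s)).
\]
Also $\psi\ge0$, because $8b^2\ge\log b$ for all $b>0$. The sum over $\mathcal I_k$ is therefore at most $2^{-k}\psi(x_J)$.

Write $x_J=(Q,B)$ and $\zeta:=2^{-J}$. The point $\hat x:=((1-\zeta)Q,\frac\zeta2I)$ satisfies Eq.~\eqref{eq:soc} for all $i$. Thus
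\begin{align*}
\psi(x_J)\le\psi(\hat x)-2^Jd\log(1-\zeta)\le32d^2+2D\zeta^2+D(J+1)\log2+2d\le40d^2J,
\end{align*}
where the first step is $f_J(x_J)\le f_J(\hat x)$, the second step uses $\|Q\|_F\le2d$ from Eq.~\eqref{eq:precond}, and the last step uses $D\le d^2$.
\end{proof}

\subsection{Implementation}\label{sub:impl}

So far we have treated the points $x_t^S$ as exact. The algorithm uses them only inside slack tests, and these tests have a tolerance. Approximations therefore suffice, and the preceding analysis is unchanged.

\begin{lemma}[Implementation]\label{lem:impl}
For either path, any $t$ and any stored set $S$, preprocessing in time $\poly(d,|S|,L)$ provides the following.
\begin{itemize}
\item A matrix $\wt Q$ with $(1-2^{-L})Q\preceq\wt Q\preceq Q$, where $Q$ is the $d\times d$ component of $x_t^S$.
\item A slack test at $x_t^S$ for any $0\le r\le6L$. It takes time $\wt O(d/\rho)$ on the first path and $\wt O(d^2)$ on the second.
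\end{itemize}
\end{lemma}
\begin{proof}
The optimality conditions derived above also hold for the program restricted to $S$, with the same proofs. We use them to bound the eigenvalues of $x_t^S$.

On the first path, solve the program in coordinates with $C=I$, in which $\|a_i\|\le1$. Eq.~\eqref{eq:trace1} gives $\|y\|_1\le2d$, and then Eq.~\eqref{eq:kkt1} gives $\frac12I\preceq Q^{-1}\preceq3dI$. On the second path, Eq.~\eqref{eq:kkt2} gives $16\|Q\|_F^2\le2^td$ and $\|Q^{-1}\|\le16\|Q\|+\|y\|_1$. Eq.~\eqref{eq:iso} gives $\|B\|\le1/4$ and $B^{-1}=16B+\sum_iy_i\tau_i\ell_iu_i^\top$, so $\|B^{-1}\|\le4+2\|y\|_1$.

In both cases we may thus restrict all eigenvalues to a known interval $[2^{-O(L)},2^{O(L)}]$. On this region the objective is $2^{O(L)}$-Lipschitz and $2^{-O(L)}$-strongly convex. The feasible set contains a ball of radius $2^{-O(L)}$ around $x_0$. So the ellipsoid method finds $x_t^S$ to Euclidean distance $2^{-L^2}$ in time $\poly(d,|S|,L)$. The resulting matrices have relative spectral error $2^{-\Omega(L^2)}$, and a slight rescaling gives $\wt Q$.

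On the first path, a slack test compares $a_i^\top Qa_i$ with two numbers in $[1/2,1]$ that differ by $\eta$. Relative accuracy $\eta/10$ is enough. We apply Lemma~\ref{lem:norm} to a Cholesky factor of the computed matrix, expressed in the original coordinates. This takes time $\wt O(d/\eta)=\wt O(d/\rho)$.

On the second path, the test compares $(1-\langle\ell_i,Q\rangle)/\|B\ell_i\|$ with two numbers in $[1,3]$ that differ by $1/R$. Since $\|\ell_i\|\le2^{O(L)}\|B\ell_i\|$, using the computed point changes the numerator and the denominator by at most $2^{-\Omega(L^2)}\|B\ell_i\|$. Changing the coordinates of $a_i$ and evaluating the numerator take $O(d^2)$ time. Lemma~\ref{lem:norm} gives the denominator to relative accuracy $1/(20R)$ in time $\wt O(D)$.
\end{proof}

\subsection{Approximation Guarantee and Main Results}\label{sub:final}

\begin{lemma}[Improving a certificate]\label{lem:phase}
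Let an $\alpha$-certificate with $\alpha\ge\epsilon/3$ be given, and let $S$ be the result of a successful run of \textsc{Track} on the first path. In time $\poly(d,|S|,L)$, plus the time to rescale $w$, we can compute a $(3\alpha/4)$-certificate. The support of its weights lies in the old support together with $S$.
\end{lemma}
\begin{proof}
We have $x_1^S=Q_1$. Let $M':=\wt Q^{-1}$, with $\wt Q$ from Lemma~\ref{lem:impl}. Then $(M')^{-1}$ is inscribed. Since $2^{-L}\le\rho$, Eq.~\eqref{eq:kkt1} gives
\begin{align}\label{eq:newM}
(1-\rho)M'\preceq Q_1^{-1}=\frac M{2(1-\rho)}+\sum_{i\in S}y_ia_ia_i^\top.
\end{align}
Eq.~\eqref{eq:tele1} shows that $\tr(CQ_1)\ge d$, so Eq.~\eqref{eq:trace1} gives $\|y\|_1\le d/(2-\rho)$. By Lemma~\ref{lem:recover}, we find $\wt y\ge0$ on $S$ with $\|\wt y\|_1\le d/(2-2\rho)$ such that the right side of Eq.~\eqref{eq:newM}, with $\wt y$ in place of $y$, still dominates $(1-\rho)M'$. Set
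\[
w':=\frac w{2(1-\rho)^2}+\frac{\wt y}{1-\rho},\qquad\nu':=\frac\nu{2(1-\rho)^2}.
\]
Then $M'\preceq A^\top\diag(w')A+\nu'A^\top A$ and $\nu'n\le3\alpha/4$. Finally,
\[
\|w'\|_1+\nu'n\le\frac{(1+\alpha/2)d}{(1-\rho)^2}\le(1+3\alpha/4)d,
\]
where the first step uses the bounds on $\|w\|_1+\nu n$ and $\|\wt y\|_1$, and the second step uses $(1-\rho)^{-2}\le1+3\rho\le1+\frac\alpha{4+2\alpha}$.
\end{proof}

\begin{lemma}[Reaching high accuracy]\label{lem:high}
Let $S$ be the result of a successful run of \textsc{Track} on the second path. In time $\poly(d,|S|,L)$, we can compute a $(1+\epsilon)$-approximate solution supported on $S$.
\end{lemma}
\begin{proof}
Write $x_J=x_J^S=(Q,B)$. Take $y$ from Eq.~\eqref{eq:kkt2} and $\wt Q$ from Lemma~\ref{lem:impl}. The vector $w:=2^{-J}y$ is supported on $S$ and has $\|w\|_1\le d+2^{-J}D\le(1+\epsilon/10)d$. Moreover,
\[
A^\top\diag(w)A=Q^{-1}-16\cdot2^{-J}Q\succeq(1-\epsilon/10)Q^{-1}\succeq(1-\epsilon/5)\wt Q^{-1},
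\]
where the first step is Eq.~\eqref{eq:kkt2}, the second step uses $\|Q\|\le2d$ and $2^J\ge640d^2/\epsilon$, and the last step uses $2^{-L}\le\epsilon/10$.

Lemma~\ref{lem:recover} now finds $\wt w\ge0$ on $S$ with $A^\top\diag(\wt w)A\succeq(1-\epsilon/5)\wt Q^{-1}$ and $\|\wt w\|_1\le(1+\epsilon/5)d$. The matrix $\wt Q$ is inscribed, and $\frac{1+\epsilon/5}{1-\epsilon/5}\le1+\epsilon$. So $d\wt w/\|\wt w\|_1$ is a $(1+\epsilon)$-approximate solution.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $A\in\R^{n\times d}$ have rank $d$, let $\epsilon\in(0,0.5)$, and let $m=\min\{d/\epsilon,d^2\}$. With probability $1-1/\poly(n)$, Algorithm~\ref{alg:main} returns a $(1+\epsilon)$-approximate solution $w$ as a list of $\wt O(m)$ nonzero entries. With $E:=\{x:x^\top A^\top\diag(w)Ax\le1\}$, the following hold.
\begin{itemize}
\item $\frac1{\sqrt{1+\epsilon}}\cdot E\subseteq P\subseteq\sqrt d\cdot E$.
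\item $\vol(\frac1{\sqrt{1+\epsilon}}E)\ge e^{-\epsilon d/2}\vol(E^*)$.
\item The number of row queries is $\wt O(\sqrt{nm})$.
\item The running time is $\wt O(\sqrt n\,m^{1.5}+\poly(m))$.
\end{itemize}
\end{theorem}
\begin{proof}
By Part~1 of Lemma~\ref{lem:cert} and Lemma~\ref{lem:phase}, the loop maintains an $\alpha$-certificate. It runs $O(L)$ times. The output is a $(1+\epsilon)$-approximate solution, by Part~3 of Lemma~\ref{lem:cert} if $\epsilon\ge1/d$ and by Lemma~\ref{lem:high} otherwise. Lemma~\ref{lem:round} gives the first two items.

If $\epsilon\ge1/d$, every first path has $\rho\ge\epsilon/60$, and so $d/\rho=O(m)$. If $\epsilon<1/d$, every first path has $\rho=1/20$, and $m=d^2$. By Lemmas~\ref{lem:first} and~\ref{lem:second}, every path used is $\wt O(m)$-regular. Lemma~\ref{lem:track} then bounds the number of tests and queries by $\wt O(\sqrt{nm})$, and the total number of stored rows by $\wt O(m)$.

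By Lemma~\ref{lem:impl}, each test takes $\wt O(m)$ time, and all classical computations together take $\wt O(\poly(m))$ time. The cost of Lemma~\ref{lem:spectral} lies within the claimed bounds. Lemma~\ref{lem:random} removes the random string without adding queries to $A$. The failure probability is that of Lemma~\ref{lem:spectral} plus $O(L2^{-L})$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We show that an ellipsoid of nearly maximal volume reveals many signs, each hidden in its own block of rows.

\subsection{Recovering Hidden Signs}

The following lemma is a direct application of the adversary method~\cite{amb}.

\begin{lemma}[Hidden signs]\label{lem:signs}
An input has $k$ blocks of $N\ge1$ cells. In each block, one cell holds a sign and the others hold zero. Suppose that on every input, with probability at least $2/3$, a quantum algorithm outputs $k$ signs of which at least $0.9k$ are correct. Then it makes at least $k\sqrt N/200$ queries.
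\end{lemma}
\begin{proof}
Choose a uniformly random input $z$ and a uniformly random block $g$. Obtain $z'$ by flipping the sign in block $g$ and placing it in an independent uniformly random cell of that block. Let $p$ and $p'$ be the occupied cells of block $g$ in $z$ and $z'$. The distribution is symmetric in $z$ and $z'$.

Defer all measurements, let $\chi_z$ be the state of the algorithm on input $z$, and put $\Psi:=\E[\mathrm{Re}\langle\chi_z,\chi_{z'}\rangle]$. Initially $\Psi=1$. Consider the event that the $g$-th output equals the sign of block $g$ in $z$. Its average probability is at least $0.6$ on input $z$, and at most $0.4$ on input $z'$. So at the end $\E\|\chi_z-\chi_{z'}\|\ge0.2$, which gives $\Psi\le0.98$.

Let $\Pi_p$ project onto the states that query cell $p$. The two oracles agree outside $p$ and $p'$, so one query changes $\Psi$ by at most
\[
2\,\E\big[\|\Pi_p\chi_z\|\,\|\Pi_p\chi_{z'}\|+\|\Pi_{p'}\chi_z\|\,\|\Pi_{p'}\chi_{z'}\|\big].
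\]
Given $z$, the cell $p$ is uniform among $k$ cells, so $\E\|\Pi_p\chi_z\|^2\le1/k$. Given $z'$, it is uniform among all $kN$ cells, so $\E\|\Pi_p\chi_{z'}\|^2\le1/(kN)$. By symmetry and the Cauchy--Schwarz inequality, the change is at most $4/(k\sqrt N)$.
\end{proof}

\subsection{Hard Polytopes}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2d$ and $\epsilon\in(0,0.5)$. Suppose that for every $A\in\R^{n\times d}$ of rank $d$, with probability at least $2/3$, a quantum algorithm outputs an ellipsoid $E\subseteq P$ with $\vol(E)\ge e^{-\epsilon d}\vol(E^*)$. Then it makes
\[
\Omega\big(\min\{\sqrt{nd/\epsilon},\ d\sqrt n,\ n\}\big)
\]
row queries.
\end{theorem}
\begin{proof}
For $k\le n/2$, we encode an input of Lemma~\ref{lem:signs} with $N=\lfloor(n-d)/k\rfloor\ge n/(4k)$ as a matrix. The first $d$ rows are $\mathbf e_1,\dots,\mathbf e_d$. Each cell gives one more row. An empty cell gives a zero row, and an occupied cell gives a row determined by its block and its sign. Any remaining rows are zero. A row query can be simulated with two cell queries. So if the output determines $90\%$ of the signs, the algorithm makes $\Omega(\sqrt{nk})$ queries.

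After centering, a successful output is an inscribed matrix $Q$ such that
\begin{align}\label{eq:lbdet}
\prod_{j}Q_{jj}\ge\det Q\ge e^{-2\epsilon d}\det\hat Q\qquad\text{for every inscribed }\hat Q,
\end{align}
where the first step is Hadamard's inequality and the second step is the volume guarantee. Let
\[
h:=\Big\lfloor\min\Big\{\frac{10^{-4}}\epsilon,\ \frac{d-1}2,\ \frac n{2d}\Big\}\Big\rfloor.
\]

\textbf{Case 1: $h\ge1$.} Let $\gamma:=100\epsilon$, so that $h\gamma\le0.01$. Join each $j\in\mathbb Z_d$ to $j+1,\dots,j+h$. This gives a simple $2h$-regular graph with $k:=hd\le n/2$ edges. We use one block for each edge $\{i,j\}$, and encode its sign $b_{ij}$ by the row $(\mathbf e_i-b_{ij}\mathbf e_j)/\sqrt{2-2\gamma}$. A matrix $Q\succ0$ is then inscribed exactly when
\begin{align}\label{eq:edge}
Q_{jj}\le1\ \text{ for all }j,\qquad Q_{ii}+Q_{jj}-2b_{ij}Q_{ij}\le2-2\gamma\ \text{ for all edges }\{i,j\}.
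\end{align}

Let $G$ be the signed adjacency matrix and $\hat Q:=I+\gamma G$. Since $\|\gamma G\|\le2h\gamma\le1/2$, the matrix $\hat Q$ is positive definite, and it satisfies Eq.~\eqref{eq:edge}. From $\tr G=0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\log\det\hat Q\ge-2hd\gamma^2$. Hence a successful output satisfies
\[
\sum_j(1-Q_{jj})\le-\sum_j\log Q_{jj}\le2\epsilon d+2hd\gamma^2\le0.04\gamma d,
\]
where the first step uses $\log x\le x-1$, the second step uses Eq.~\eqref{eq:lbdet}, and the last step uses the choices of $\gamma$ and $h$.

All terms on the left are nonnegative, so at most $0.04d$ vertices have $Q_{jj}\le1-\gamma$. These vertices touch at most $0.08k$ edges. On every other edge, Eq.~\eqref{eq:edge} gives $b_{ij}Q_{ij}>0$, so the sign of $Q_{ij}$ reveals $b_{ij}$. Since $k=\Omega(\min\{m,n\})$, the bound follows.

\textbf{Case 2: $h=0$.} Here $\epsilon>10^{-4}$ or $d\le2$, so $m=O(d)$. Take $k=d$. Encode the sign of block $j$ by the row $s_j\mathbf e_j$, with $s_j=1$ or $s_j=200$. The matrix $\hat Q=\diag(s_j^{-2})$ is inscribed. By Eq.~\eqref{eq:lbdet}, the numbers $s_j^2Q_{jj}\in(0,1]$ have product at least $e^{-d}$. Since $200^{-2}<e^{-10}$, at most $d/10$ of them are at most $200^{-2}$. So the rule that guesses $s_j=1$ exactly when $Q_{jj}>200^{-2}$ makes at most $d/10$ errors. This gives $\Omega(\sqrt{nd})$ queries.
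\end{proof}

The ellipsoid $\frac1{\sqrt{1+\epsilon}}E$ of Theorem~\ref{thm:main} is computed from stored rows and meets the hypothesis of Theorem~\ref{thm:lower}. Hence the better of Algorithm~\ref{alg:main} and reading all $n$ rows is optimal up to factors polylogarithmic in $n/\epsilon$.

\section{Tensor Generalization of John Ellipsoid}\label{sec:tensor}

Li, Song and Yu~\cite{lsy} observed that the problem for a Kronecker product splits into problems for its factors. Combined with Theorem~\ref{thm:main}, their reduction gives the following.

\begin{theorem}[Tensor version of Theorem~\ref{thm:main}]\label{thm:tensor}
Let $A_1,A_2\in\R^{n\times d}$ have rank $d$. Let $P:=\{x\in\R^{d^2}:\|(A_1\otimes A_2)x\|_\infty\le1\}$ have John ellipsoid $E^*$. With probability $1-1/\poly(n)$, a quantum algorithm finds an ellipsoid $E$ such that
\begin{itemize}
\item $\frac1{1+\epsilon}\cdot E\subseteq P\subseteq d\cdot E$ and $\vol(\frac1{1+\epsilon}E)\ge e^{-\epsilon d^2}\vol(E^*)$.
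\item The number of queries to $A_1$ and $A_2$ is $\wt O(\sqrt{nm})$.
\item The running time is $\wt O(\sqrt n\,m^{1.5}+\poly(m))$.
\end{itemize}
\end{theorem}
\begin{proof}
Compute $(1+\epsilon)$-approximate solutions $w_1,w_2$ for the two factors, and put $N_j:=A_j^\top\diag(w_j)A_j$. The weights $w_1\otimes w_2$ have mass $d^2$ and define the matrix $N_1\otimes N_2$. For a row $a$ of $A_1$ and a row $b$ of $A_2$,
\[
(a\otimes b)^\top(N_1\otimes N_2)^{-1}(a\otimes b)=(a^\top N_1^{-1}a)(b^\top N_2^{-1}b)\le(1+\epsilon)^2.
\]
So $w_1\otimes w_2$ is a $(1+\epsilon)^2$-approximate solution. Now apply Lemma~\ref{lem:round} in dimension $d^2$.
\end{proof}

The tensor theorem of~\cite{lsy} is stated with the volume factor $e^{-\epsilon^2d^2}$. Running Theorem~\ref{thm:tensor} with accuracy $\epsilon^2$ gives an inscribed ellipsoid with that factor, using $\wt O(\epsilon^{-1}\sqrt{nd})$ queries.

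\section{Conclusion}\label{sec:conclusion}

We have shown that approximating the John ellipsoid of a symmetric polytope has quantum query complexity $\min\{\sqrt{nd/\epsilon},d\sqrt n,n\}$, up to factors polylogarithmic in $n/\epsilon$. The upper bound comes from sharing the cost of quantum search along a path of randomly perturbed programs. Two questions about running time remain open. The first is whether a slack test can be done in $\wt O(d)$ time for every $\epsilon$. The second is whether the optimal query bound is compatible with an additive term of $d^\omega\poly(1/\epsilon)$.

\end{document}
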